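# The Cost of a Cold Start: Active Learning of Rare Classes with Arbitrary Transfer

Claude

*Autonomous unpublished manuscript*

***Abstract*—Transfer learning is a standard remedy for the cold start of active learning, but how many labels it saves has been poorly understood. In this paper, we answer this question for linear classifiers with Gaussian features and a rare positive class. The source may confine the target to an arbitrary set of weight vectors. We show that the optimal number of labels is the largest ratio between two curves: the entropy of that set at a given alignment, and the precision with which positives can be retrieved at that alignment. The formula is tight up to polylogarithmic factors that depend on neither the set nor the dimension. It shows that transfer and active learning can each be nearly worthless alone, yet together remove the cold start. For a single source classifier and streaming data, we also find the exact leading constant. Below an explicit budget no learner improves on a constant prediction, and just above it a simple learner has vanishing relative error.**

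## I. Introduction

An active learner uses what it knows to decide what to ask. At the outset it knows nothing, so its first queries are little better than random. This *cold start* is most expensive when the class of interest is rare. With Gaussian features in $d$ dimensions, a balanced linear classifier can be learned to error $\epsilon$ from about $d\log(1/\epsilon)$ labels [3]. When positives have probability $p$, about $d/p$ labels are needed from any pool of polynomial size [4]. Up to logarithmic factors, this is the cost of passive learning.

Kale and Liu [1] proposed to shorten the cold start with data from a related task. They asked for a way to measure the effect of the transferred bias, and whether aggressive query rules could be used without sampling bias. Their analysis bounds the error of one learner but does not count labels. Later experiments suggest that the interaction is strong: active learning can help pretrained models on tasks where it does not help models trained from scratch [5].

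In this paper, we determine the cost of the cold start for every set of candidate targets that a source might supply. The upper bound is attained by a streaming learner that tolerates a small amount of adversarial label noise. The lower bound holds even for pool-based learners.

For example, suppose that the source classifier makes an angle $\theta$ with the target, and that $dp^{-\gamma}$ unlabeled points are available, with $\gamma>1$. Transfer alone and active learning alone each need $dp^{-1+o(1)}$ labels. Together they need

$$d\,p^{-\left(\sin\theta-\sqrt{\gamma-1}\,\cos\theta\right)_+^2+o(1)}. \tag{1}$$

We then show that in this example the cold start ends abruptly, and we compute when. We conclude with the questions that remain open.

## II. Related Work

[1] combines the weighted risk of [6] with the importance weighted learner of [7]. [8] learns a prior from a sequence of tasks and obtains self-verifying active learning with $o(1/\epsilon)$ expected labels. [9] gives minimax rates for transfer with randomly sampled target labels. [10] uses source samples to estimate the direction of a biased Gaussian halfspace accurately before turning to noisy target samples. Our sources may stay at a constant angle from the target.

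General tools for active learning include the splitting index [2] and the competitive analysis of [11]. Their upper and lower bounds differ by a factor of about the dimension or the entropy of the class. Here that factor is the whole difference between $1/p$ and $d/p$. The closest result is [4], which proves a lower bound of $\tilde\Omega(d/(p\log M))$ labels for a pool of size $M$ and no source. Precise asymptotics with labels proportional to the dimension appear in [12], by the replica method, and in [13], for iterated empirical risk minimization. They do not treat a vanishing positive class.

We borrow several ideas. Counting the paths of a decision tree by their minority labels is from [4]. Our probe is a relative of the smoothed Chow-parameter estimates that [4] computes with membership queries. Balancing entropy against information is classical [16]. Tracking a burn-in period through a differential inequality for information is from work on ridge bandits [14]. The update in Theorem 2 is Rocchio's relevance feedback [15].

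## III. Methodology

Throughout, $C$ is a sufficiently large absolute constant that may change from line to line. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. Logarithms are natural.

### A. Transfer learning framework

Points are drawn from $N(0,I_d)$. Any known covariance reduces to this case by whitening. Fix $t\ge1$ and let $p=\bar\Phi(t)$. For a unit vector $w$, let $f_w(x)=+1$ if $w\cdot x\ge t$, and $f_w(x)=-1$ otherwise.

The learner outputs a unit vector $\hat w$, and we call $\hat w\cdot w$ its *alignment*. The error of $f_{\hat w}$ decreases with alignment. At angle $\theta$ it is at most $\theta e^{-t^2/2}/\pi\le C\theta tp$. Requiring this form of output loses little, since any classifier can be replaced by the nearest $f_{\hat w}$ at the price of doubling its error.

We describe the source by a nonempty closed set $T$ of unit vectors that contains the target. It may be a neighborhood of a source classifier, a confidence region built from source data, or a set defined by a learned representation. For $0\le r<1$, its *entropy at alignment $r$* is

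$$H_T(r)=-\log\ \sup_Q\ \inf_{w\in T}\ Q\{c: c\cdot w\ge r\},$$

where $Q$ ranges over distributions on unit vectors. This is the logarithm of the fractional covering number of $T$ by spherical caps.

### B. Active learning framework

Fix a *query rate* $\alpha\in(0,1]$. An $(n,\alpha)$-*learner* sees at most $n/\alpha$ unlabeled points and queries at most $n$ labels. A *pool-based* learner sees all the points in advance. A *streaming* learner must decide about each point when it arrives. Define $S$ and $L$ by

$$\bar\Phi(S)=\alpha,\qquad L=\log\frac{e}{\alpha p}.$$

A *rule* is a function $a:\mathbb R^d\to[0,1]$ with $\mathbb E\,a(x)\le\alpha$. Its *precision* at $w$ is $\alpha^{-1}\mathbb E[a(x)\mathbb 1\{w\cdot x\ge t\}]$. If $c$ has alignment $r$, the rule $\mathbb 1\{c\cdot x\ge S\}$ has precision

$$P(r)=\Pr\{Y\ge t\mid X\ge S\},$$

where $X,Y$ are standard normal with correlation $r$. We have $P(0)=p$, and $P$ is nondecreasing by Slepian's inequality.

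Let $P_T$ be the supremum, over rules, of the smallest precision at any $w\in T$. This is the precision available before any label is seen. The constant rule shows that $P_T\ge p$.

### C. Transfer active learning

**Definition 1.** *The **cold start cost** of $T$ at alignment $r$ is*

$$N_T(r)\triangleq\sup_{0\le\rho\le r}\ \frac{1+H_T(\rho)}{\max\{P_T,\ P(\rho)\}}.$$

Our learner splits each point into two independent parts. It selects on one part and learns from the other.

**Probe$(a,m)$.** For each of the next $m$ points $x$, draw $\lambda$ uniformly from $[0,1]$ and $g_0\sim N(0,I_d)$. Set

$$x'=\lambda x+\sqrt{1-\lambda^2}\,g_0,\qquad g=\sqrt{1-\lambda^2}\,x-\lambda g_0.$$

Query the label of $x$ with probability $a(x')$. Return the sum $V$ of the vectors $g$ over the queried points whose label is positive.

---
**Algorithm 1** Transfer by successive alignment (inputs $T,r,\delta$)

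1. Set $\Delta=\delta/(1536L^2)$, $J=\lceil1/\Delta\rceil$, $r_j=jr/J$, and $m=\lceil CL^3\Delta^{-3}N_T(r)/\alpha\rceil$.
2. Choose a rule $a_0$ with precision at least $P_T/2$ at every $w\in T$.
3. **for** $j=0,\dots,J$ **do**
4. &emsp;Choose $Q_j$ with $Q_j\{c:c\cdot w\ge r_j\}\ge e^{-H_T(r_j)-1}$ for all $w\in T$.
5. &emsp;Draw $\lceil e^{H_T(r_j)+1}\log(100(J+1))\rceil$ candidates from $Q_j$.
6. &emsp;Let $V=\mathrm{Probe}(a_j,m)$, and let $c_j$ be the candidate maximizing $c\cdot V$.
7. &emsp;Set $a_{j+1}(x)=\frac12a_0(x)+\frac12\mathbb 1\{c_j\cdot x\ge S\}$.
8. **end for**
9. **return** $c_J$, stopping early if the queries would exceed $100(J+1)m\alpha$.
---

### D. Deviation and label complexity bounds

**Lemma 1** shows that the probe points toward $w$ however aggressive the rule is. We say that a stream has *noise* $\nu$ if its pairs $(x,y)$ are i.i.d., $x$ is standard Gaussian, and $\Pr\{y\ne f_w(x)\}\le\nu$.

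**Lemma 1.** *Let $0<\Delta<1$. Suppose that $a$ has precision at least $P\ge p/8$ at $w$, and that the noise is at most $\Delta^2\alpha P/(CL^2)$. There is a $\kappa>0$ such that, for every unit vector $c$,*

$$\Pr\left\{\left|\frac{c\cdot V}{m\kappa}-c\cdot w\right|>\Delta\right\}\le2\exp\left(-\frac{\Delta^2m\alpha P}{CL^3}\right).$$

**Lemma 2.** *If $0\le r\le1$ and $r-1/(512L^2)\le r'\le1$, then $P(r')\ge P(r)/2$.*

**Theorem 1.** *Let $0<\delta<1$, $0\le r\le1-\delta$ and $\Lambda=(L/\delta)^C$. The following hold for every $d$ and every $T$.*

*(a) Algorithm 1 is a streaming $(n,\alpha)$-learner with $n\le\Lambda N_T(r)$. For every $w\in T$, it attains alignment $r-\delta$ with probability at least $0.9$, even under noise $\alpha P_T/\Lambda$.*

*(b) Suppose that a pool-based $(n,\alpha)$-learner attains alignment $r$ with probability at least $1/2$ for every $w\in T$, without noise. Then*

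$$H_T(\rho)\le\Lambda\,(1+nP(\rho))\quad\text{for all }0\le\rho\le r. \tag{2}$$

*If also $nP(r)\ge1$, then $n\ge N_T(r)/\Lambda$.*

The condition $nP(r)\ge1$ says only that the budget would yield one positive on average if the desired direction were supplied for free.

Part (a) follows by iterating the two lemmas. For part (b), we find a distribution on $T$ whose members share one direction and are otherwise nearly orthogonal. A high-moment bound shows that no adaptive search does much better than ranking by the shared direction. Complete proofs are in the Appendix.

**Implication:** Up to the factor $\Lambda$, each positive label is worth one nat of the best possible advice about the target. Passing alignment $\rho$ requires $H_T(\rho)$ nats, and positives arrive at rate $\max\{P_T,P(\rho)\}$. The hardest level determines the cost. For a passive learner, $\alpha=1$ and $N_T(r)=(1+H_T(r))/p$. Passive learning therefore depends only on what the source knows at the final accuracy. Active learning also profits from much coarser knowledge.

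### E. A sharp threshold

Now write $x=(s,\xi)\in\mathbb R\times\mathbb R^d$, where $s$ is the score of a source classifier. Fix $\rho\in[0,1)$ and let $\sigma=\sqrt{1-\rho^2}$. Let the target be $w=(\rho,\sigma u)$ with $u\sim N(0,I_d/d)$, so that $|w|$ is close to $1$. Define

$$z=\frac{t-\rho S}{\sigma},\qquad B=\frac{z(S-\rho t)}{\sigma^3},\qquad n^*=\frac{2d}{\sigma^2z^2P(\rho)}\left(\frac\rho B+\frac1{B^2}\right).$$

**Theorem 2.** *Let $t\to\infty$ with $d\ge t^{30}$ and $S/t\to\tau<\infty$, where $\rho<\tau$ and $\rho\tau<1$. Fix $\epsilon>0$, and let labels be noise-free.*

*(a) If $n\le(1-\epsilon)n^*$, every streaming $(n,\alpha)$-learner has expected error at least $(1-o(1))p$, whatever classifier it outputs.*

*(b) If $n\ge(1+\epsilon)n^*$, a streaming $(n,\alpha)$-learner using $O(d)$ operations per point has error $o(p)$ with probability $1-o(1)$.*

**Implication:** The optimal learning curve is asymptotically a step. For $\rho>0$, the step comes when the source's own ranking would have returned $n^*P(\rho)=\Theta(d/\log^2(1/p))$ positives. Without a source it comes at

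$$n^*\sim\frac{d}{4\,p\,\log^2(1/p)\,\log(1/\alpha)}.$$

For streams, this settles the logarithmic factors left open by [4], together with the constant.

## IV. Examples

### A. Sources

Take $\delta=L^{-2}$ and $r=1-\delta$, which gives error $O(p/\sqrt L)$. Let $p$ be small, and let all dimensions be at least $L^C$. Fix $\rho=\cos\theta\in(0,1)$ and $0<\rho_1<\dots<\rho_J<1$. Up to powers of $L$, Theorem 1 gives the following label complexities.

| What the source supplies | Passive | Active |
|---|---|---|
| Nothing | $d/p$ | $d/p$ |
| A classifier within angle $\theta$ of $w$ | $d/p$ | $d/P(\rho)$ |
| $K$ classifiers, one within angle $\theta$, where $K\log K\le d$ | $d/p$ | $d/P(\rho)$ |
| Nested subspaces of dimensions $d_j$, on which $w$ has projections of length at least $\rho_j$ | $d/p$ | $\max_{0\le j\le J}d_{j+1}/P(\rho_j)$ |

In the last row, $\rho_0=0$ and $d_{J+1}=d$.

To check the table, put $\Delta=1/(512L^2)$. If every $w\in T$ has a projection of length at least $\rho$ on a $D$-dimensional subspace, a net gives $H_T(\rho-\Delta)\le D\log(3/\Delta)$. For $K$ classifiers, $H_T(\rho)\le\log K$ and $P_T\ge P(\rho)/K$. With Lemma 2, these facts give the upper bounds.

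Conversely, suppose that $T$ contains $\rho e+\sqrt{1-\rho^2}\,v$ for all unit $v$ in a $D$-dimensional subspace orthogonal to a unit vector $e$. By Cauchy–Schwarz, $c\cdot w\ge\rho+\Delta$ forces $v$ to have a component of size at least $\Delta$ in a direction determined by $c$. For uniform $v$ this has probability at most $2e^{-D\Delta^2/2}$. Hence $H_T(\rho+\Delta)\ge D\Delta^2/2-1$, and (2) with Lemma 2 gives the lower bounds.

### B. Results

**One source.** If $S\sim\tau t$ with $\rho<\tau\le1/\rho$, then $\alpha=p^{\tau^2+o(1)}$ and $P(\rho)=p^{(1-\rho\tau)^2/\sin^2\theta+o(1)}$. The number of unlabeled points is therefore $dp^{-\gamma+o(1)}$, where $\gamma=1+(\tau-\rho)^2/\sin^2\theta$. Eliminating $\tau$ gives (1).

At $\theta=60^\circ$ and $\gamma=2$, the cost falls from $d/p$ to about $d/p^{0.134}$. The exponent vanishes exactly when $\gamma\ge1/\cos^2\theta$.

The similarity measures used in [1] cannot detect this effect. If the source task has the same marginal and threshold, then $d_{\mathcal H\Delta\mathcal H}=0$ and the best combined risk is $(2-o(1))p$ for every fixed $\theta>0$.

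**A misleading source.** Run Algorithm 1 once with $T$ and once with the whole sphere, using the same $m$. Probe once more with the average of the two final rules, and keep the output $c$ with the larger $c\cdot V$. By Lemma 1, this attains alignment $r-2\delta$ as soon as $m$ is large enough for either set that contains $w$. Protection against negative transfer thus costs a constant factor.

**A transferred prior.** Suppose that source data yield an arbitrary prior $\pi$. A learner with average failure probability $\beta/3$ succeeds with probability at least $1/2$ on a closed set of mass at least $1-\beta$. Theorem 1(b) then bounds its cost below by $\Lambda^{-1}\inf\{N_T(r):\pi(T)\ge1-\beta\}$. Theorem 1(a) matches this up to powers of $\Lambda$, with alignment $r-\delta$ and success probability $0.9(1-\beta)$.

## V. Discussion

For rare Gaussian halfspaces, the value of a source is determined by its entropy curve and its initial precision. A source that is useless as a classifier can still save almost all of the labels, because it only needs to make positives easier to find.

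Several limitations remain. The proofs rely on Gaussian features, and the powers of $L$ in Theorem 1 are not optimized. For general $T$, Algorithm 1 is not computationally efficient. Theorem 2 is asymptotic and concerns streams, so a pool may allow a smaller polylogarithmic factor. The main open question is whether the ratio of entropy to precision also governs the cold start under all log-concave distributions.

## Appendix

Put $R=2\sqrt L$, so that $\bar\Phi(R)\le\alpha p/16$. We use three standard facts.

**(F1)** A zero-sum game on compact metric spaces with a bounded upper semicontinuous payoff has a value in mixed strategies [17].

**(F2)** Condition $N(0,vI)$ on a convex set of probability $e^{-I}$. The resulting law has mean of norm at most $\sqrt{2vI}$. It satisfies $\operatorname{Var}F\le v\,\mathbb E|\nabla F|^2$, and $\Pr\{|F-\mathbb EF|>b\}\le2e^{-b^2/(2v)}$ for 1-Lipschitz $F$ [18].

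**(F3)** A martingale $M_k$ with $M_0=0$ and increment variances $v_k$ satisfies $\Pr\{\max_k|M_k|/k\ge b\}\le b^{-2}\sum_kv_k/k^2$ [19].

### A. Proof of Lemma 1

Given $\lambda$, the pair $(x',g)$ is an orthogonal transform of $(x,g_0)$. So $\lambda,x',g$ are independent, $x'$ and $g$ are standard Gaussian, and $x=\lambda x'+\sqrt{1-\lambda^2}\,g$.

Put $Y=w\cdot x'$ and $b=(t-\lambda Y)/\sqrt{1-\lambda^2}$. Then $f_w(x)=+1$ exactly when $w\cdot g\ge b$. The query decision is independent of $g$. Without noise, each point therefore contributes a vector with mean $\kappa w$, where $\kappa=\mathbb E[a(x')\varphi(b)]$.

Let $A=\mathbb E[a(x')\mathbb 1\{t\le Y\le R\}]$, so that $A\ge\alpha P-\bar\Phi(R)\ge\alpha P/2$. Suppose that $t\le Y\le R$ and $h=t/Y-\lambda\in(0,R^{-2}]$. All such $\lambda$ lie in $[0,1]$ because $t\ge1$. Since $1-\lambda^2\ge h$, we have $0\le b\le hR/\sqrt h\le1$. Hence

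$$\kappa\ge\varphi(1)A/R^2\ge\alpha P/(CL).$$

If $Y<t$, then $b\ge0$ and $\bar\Phi(b)\le2\varphi(b)$. The event $E$ that a point is queried and labeled positive thus has probability at most $2\kappa+A+\bar\Phi(R)+\nu\le CL\kappa$.

Let $G=c\cdot g$ and $W=G\mathbb 1_E$. The integral of $|G|$ over an event of probability at most $\nu$ is at most $2\nu\sqrt{\log(e/\nu)}$. Our noise bound makes this at most $\Delta\kappa/2$, so $|\mathbb EW-\kappa\,c\cdot w|\le\Delta\kappa/2$. Splitting at $|G|=R$ gives

$$\mathbb E\big[W^2e^{|W|/R}\big]\le eR^2\Pr(E)+CR^2\bar\Phi(R)\le CL^2\kappa.$$

Therefore $\log\mathbb Ee^{s(W-\mathbb EW)}\le Cs^2L^2\kappa$ for $|s|\le1/R$. Apply Chernoff's bound with $s=\pm\Delta/(CL^2)$. The sum of $m$ copies of $W$ deviates from its mean by more than $m\Delta\kappa/2$ with probability at most $2\exp(-\Delta^2m\kappa/(CL^2))$. ∎

### B. Proof of Lemma 2

We may assume that $\alpha<1$ and $r'<r$. Choose unit vectors $c,c'$ with alignments $r,r'$, in a common plane with $w$ and on the same side of it. Then $|c-c'|^2\le2(r-r')$, so $h=R|c-c'|$ satisfies $hR\le1/4$.

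The set $D=\{c\cdot x\ge S,\ w\cdot x\ge t\}$ has probability $\alpha P(r)\ge16\bar\Phi(R)$. Its translate satisfies

$$\Pr(D+hc)=\mathbb E\big[\mathbb 1_De^{-hc\cdot x-h^2/2}\big]\ge e^{-1/2}\big(\Pr(D)-\bar\Phi(R)\big).$$

On $D+hc$ we have $w\cdot x\ge t$, because $r\ge0$. We also have $c'\cdot x\ge S$ unless $(c-c')\cdot x>h$, an event of probability $\bar\Phi(R)$. Hence

$$P(r')\ge\left(\tfrac{15}{16}e^{-1/2}-\tfrac1{16}\right)P(r)\ge P(r)/2.\qquad∎$$

### C. Proof of Theorem 1

**Part (a).** We show by induction that $a_j$ has precision at least $\frac14\max\{P_T,P(r_j)\}$, and that $c_j\cdot w\ge r_j-2\Delta$.

The precision claim holds for $j=0$ because $P_T\ge P(0)$. Assume it for $j$. Except with probability $1/(100(J+1))$, some candidate has alignment at least $r_j$. The exponent in Lemma 1 is at least a large multiple of $(1+H_T(r_j))/\Delta$, by the choice of $m$. A union bound shows that, with the same failure probability, all candidate alignments are estimated to within $\Delta$.

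Thus $c_j\cdot w\ge r_j-2\Delta\ge r_{j+1}-3\Delta$. Lemma 2 gives the precision claim for $j+1$.

The algorithm reads $(J+1)m$ points and makes at most $(J+1)m\alpha$ queries in expectation. It stops early with probability at most $0.01$. The total failure probability is at most $0.03$, and the budget is at most $\Lambda N_T(r)$.

**Part (b).** We may assume that no point is queried twice. A learner that attains $r$ also attains every smaller alignment, so it suffices to prove (2) at $\rho=r$. Write

$$H=H_T(r),\quad K=1+nP(r),\quad\ell=\lceil L\rceil,\quad\eta=\frac1{\ell L},\quad J=\left\lceil\frac2{\delta\eta^2}\right\rceil.$$

*Step 1: a hard distribution.* By (F1), some distribution $\pi$ on $T$ satisfies $\pi\{w:c\cdot w\ge r\}\le e^{1-H}$ for all unit $c$.

Let $F(\rho)=\max_c\pi\{w:c\cdot w\ge\rho\}$. The maximum exists by upper semicontinuity, and $F(0)\ge1/2$. Hence two consecutive points $\rho\le\rho'$ of the grid $\{jr/J\}_{j=0}^J$ satisfy

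$$F(\rho')\le\varepsilon F(\rho),\qquad\varepsilon=e^{-(H-2)/J}.$$

Let $c$ attain $F(\rho)$, and let $\mu$ be $\pi$ conditioned on $c\cdot w\ge\rho$. Then

$$\mu\{w:c'\cdot w\ge\rho'\}\le\varepsilon\quad\text{for every unit }c'. \tag{3}$$

Call $w$ *regular* if $\rho\le c\cdot w<\rho'$. Irregular targets have mass at most $\varepsilon$. Write a regular target as $w=\rho_wc+\sigma_wv_w$, where $v_w\perp c$ is a unit vector and $\sigma_w\ge\sqrt\delta$.

Let $e\perp c$ be a unit vector, and let $c'$ be the unit vector along $\rho c+\sqrt\delta\,\eta e$. If $w$ is regular and $v_w\cdot e\ge\eta$, then $c'\cdot w\ge\sqrt{\rho^2+\delta\eta^2}\ge\rho'$. So (3) gives

$$\mu\{w\text{ regular}:v_w\cdot e\ge\eta\}\le\varepsilon.\tag{4}$$

*Step 2: few positives are found.* Draw $w\sim\mu$ and put $k=\lceil C_1LK\rceil$, where $C_1\ge16$ is a large constant. We bound the probability that $w$ is regular and more than $2k$ positives are found. It is zero if $K\ge n/2$.

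Otherwise, define $z$ by $\bar\Phi(z)=K/n$. Then $0<z\le t\le\sqrt{2L}$. We will repeatedly use

$$\sum_{i\le j}\binom Mi\le(\alpha p)^{-j}(1+\alpha p)^M\le e^{Lj}\qquad(M\le n/\alpha,\ j\ge np).\tag{5}$$

Call a pool point *high* if $c\cdot x\ge S$, and *low* otherwise. For regular $w$, the expected number of high positives is at most $nP(\rho_w)\le K$. Their number exceeds $16K$ with probability at most $1/16$.

A low positive satisfies $v_w\cdot x\ge z_w$, where $z_w=(t-\rho_wS)/\sigma_w$. Since $\bar\Phi(z_w)\le P(\rho_w)\le K/n$, it satisfies $v_w\cdot x\ge z$. For a set $A$ of $k$ pool indices, define

$$Z_A=\mu\{w\text{ regular}:v_w\cdot x_i\ge z\text{ for all }i\in A\}.$$

Averaging over the pool, and integrating over regular targets only,

$$\mathbb EZ_A^\ell=\int\Pr_x\{v_{w_j}\cdot x\ge z\text{ for all }j\le\ell\}^k\,d\mu(w_1)\cdots d\mu(w_\ell).$$

Call $j$ *fresh* if $v_{w_j}\cdot v_{w_i}<\eta$ for all $i<j$. If $f$ indices are fresh, the sum of their vectors has squared norm at most $f(1+\ell\eta)$. The inner probability is then at most

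$$\exp\left(-\frac{fz^2}{2(1+\ell\eta)}\right)\le b^f,\qquad b=e^{1-z^2/2}\le\frac{C\sqrt L\,K}{n}.$$

By (4), the choices of $w_j$ that are not fresh have mass at most $\ell\varepsilon$, whatever the earlier choices are. Integrating from the last variable to the first gives $\mathbb EZ_A^\ell\le(b^k+\ell\varepsilon)^\ell$. By (5),

$$\mathbb E\max_AZ_A\le\Big(\sum_A\mathbb EZ_A^\ell\Big)^{1/\ell}\le e^k(b^k+\ell\varepsilon).$$

Fix the pool and the learner's randomness, so that the learner is a decision tree. Consider the paths that end at the $k$th low positive and contain at most $16K$ high positives. Each is determined by the positions of its positives, so there are at most $\binom nke^{16LK}\le\binom nke^k$ of them. The regular targets following any one such path have mass at most $\max_AZ_A$.

On average over the pool, these paths therefore have total regular mass at most

$$\binom nke^{2k}(b^k+\ell\varepsilon)\le\left(\frac{e^3nb}k\right)^k+\ell\varepsilon e^{(L+2)k}\le\frac1{16}+\ell\varepsilon e^{(L+2)k}.$$

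*Step 3: few positives do not suffice.* By (5), at most $e^{2Lk}$ leaves have at most $2k$ positives on their paths. By (3), the output at each leaf succeeds for targets of mass at most $\varepsilon$. Collecting all cases,

$$\tfrac12\le\varepsilon+\tfrac18+\ell\varepsilon e^{(L+2)k}+\varepsilon e^{2Lk}.$$

Thus $\varepsilon\ge e^{-CLk}$, and $H\le2+CJLk\le CL^6K/\delta$. This proves (2).

*Step 4: the first positive.* Assume that $nP(r)\ge1$. Run the learner while answering every query negatively. Let $A$ be the set of indices it queries and $c_0$ its output. Both depend only on the pool and the learner's randomness. In the real run, success requires that $A$ contain a positive or that $c_0\cdot w\ge r$. Hence, for each $w\in T$,

$$\mathbb E\,\#\{i\in A:w\cdot x_i\ge t\}+\Pr\{c_0\cdot w\ge r\}\ge\tfrac12.$$

Define

$$a(x)=\frac\alpha n\sum_i\Pr\{i\in A\mid x_i=x\},\qquad a'(x)=\Pr\{c_0\cdot x\ge S\}.$$

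Both are rules. Their precisions at $w$ are at least $1/n$ times the first and second terms above, respectively. Their average shows that $P_T\ge1/(4n)$.

Together with (2), this gives $1+H_T(\rho)\le5(\Lambda+1)\,n\max\{P_T,P(\rho)\}$ for all $\rho\le r$. Enlarging the constant in $\Lambda$ completes the proof. ∎

### D. Proof of Theorem 2

In this proof, constants may depend on $\rho,\tau,\epsilon$. We have $z\asymp t$ and $B\asymp t^2$. Put $\beta=\rho z/(\sigma S)$, which tends to a limit below $1$ because $\rho<\tau$.

For $r=\rho+o(1)$, let $\sigma_r=\sqrt{1-r^2}$ and $\psi_r(X)=\bar\Phi((t-rX)/\sigma_r)$. Mills' ratio gives two estimates:

- $\partial_r\log\psi_r(S)=(1+o(1))B$.
- The concave function $\log\psi_r$ has slope $(\beta+o(1))S$ on $[S,S+1]$.

Given $X\ge S$, the variable $S(X-S)$ converges in law to a standard exponential variable and is stochastically dominated by one. It follows that

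$$P(\rho)\sim\frac{\bar\Phi(z)}{1-\beta},\qquad P(r)=P(\rho)\,e^{(1+o(1))B(r-\rho)+o(1)}.\tag{6}$$

**Part (a).** After $j$ stream points, the posterior of $u$ is its prior conditioned on a convex set. Let $e^{-I_j}$ be the prior mass of that set. By (F2), the posterior mean $\bar w$ of $w$ satisfies

$$\rho\le|\bar w|\le r(I_j),\qquad r(I)\triangleq\sqrt{\rho^2+2\sigma^2I/d}.$$

Fix a large constant $K$. Stop the process if $r(I_j)>\rho+K/B$, or if the posterior mean of $|w|^2$ differs from $1$ by more than $d^{-1/4}$. The second event has probability $o(1)$ by Doob's inequality.

*Step 1: predictions before stopping.* Let $r=|\bar w|$ and $e_0=\bar w/r$, taking any unit vector if $r=0$. Let $X=e_0\cdot x$, and let $q(x)$ be the posterior probability that $x$ is positive.

Draw $\ell=\lceil t^3\rceil$ independent posterior samples $w_i$, and put $e_i=(w_i-\bar w)/\sigma_r$. By (F2), all entries of the Gram matrix of $e_0,\dots,e_\ell$ are within $t^{-6}$ of those of the identity, except with probability $e^{-t^{17}}$. In that case the matrix is within $\eta=(\ell+1)t^{-6}$ of the identity in operator norm.

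The density of $(e_i\cdot x)_{i=0}^\ell$ is then at most $\left(\frac{1+\eta}{1-\eta}\right)^{(\ell+1)/2}=O(1)$ times that of independent $N(0,1+\eta)$ variables. Set

$$\psi(X)=\bar\Phi\left(\frac{t-rX}{\sigma_r\sqrt{1+\eta}}\right)+e^{-t^3}.$$

Since $w_i\cdot x=rX+\sigma_re_i\cdot x$, we obtain

$$\mathbb E_x\big[(q(x)/\psi(X))^\ell\big]\le O(1)+e^{t^3\ell-t^{17}}=O(1).$$

By Markov's inequality, outside a set of Gaussian measure $O(e^{-t^{5/2}/2})$,

$$q(x)\le(1+t^{-1/2})\psi(X)\le(1+o(1))\,\bar\Phi(z)\,e^{B(r-\rho)}\,e^{(\beta+o(1))S(X-S)_+}.\tag{7}$$

*Step 2: growth of information.* Querying $x$ increases $I_j$ in conditional expectation by the binary entropy of $q(x)$, which is at most $q\log(e/q)$. By (7), this is at most $(1+o(1))z^2/2$ times the right side of (7).

Let $\alpha_j$ be the conditional probability of querying the next point. The exceptional set has measure $o(\alpha\bar\Phi(z))$, so

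$$\mathbb E[I_{j+1}-I_j\mid\text{past}]\le(1+o(1))\frac{z^2}2\bar\Phi(z)\,e^{B(r(I_j)-\rho)}\left(\alpha_j+\frac{\alpha\beta}{1-\beta}+o(\alpha)\right).$$

Define the concave function $G(I)=\int_0^Ie^{-B(r(i)-\rho)}\,di$. A change of variables gives

$$G(\infty)=\frac d{\sigma^2}\left(\frac\rho B+\frac1{B^2}\right)=\frac{z^2}2P(\rho)\,n^*.$$

The final value of $G$ is at most $\sum_jG'(I_j)(I_{j+1}-I_j)$. There are at most $n/\alpha$ terms. The budget and Chebyshev's inequality give $\sum_j\alpha_j\le n+o(n^*)$ with high probability. By (6), the conditional means of the terms thus sum to at most $(1-\epsilon+o(1))G(\infty)$.

For $0\le q\le1$ we have $q\log^2q\le t^3q\log(1/q)+e^{-t^3/2}$. Since $G'\le1$, the martingale part of the sum has variance $O(t^3G(\infty))=o(G(\infty)^2)$. The final value of $G$ is therefore at most $(1-\epsilon/2)G(\infty)$ with high probability.

Crossing $r(I)=\rho+K/B$ requires $G(I)\ge(1-(1+K)e^{-K})G(\infty)$. For large $K$, the process is therefore never stopped, with high probability.

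*Step 3: the error.* At the end of the stream, the first inequality in (7) shows that $q(x)>1/2$ only if $rX\ge t-1$ or $x$ is exceptional. Since $r$ is bounded away from $1$, this has probability $o(p)$. By (F2), $|w|=1+o(t^{-2})$ with high posterior probability, so $\mathbb E_xq(x)\ge(1-o(1))p$. Every classifier thus has conditional expected error at least

$$\mathbb E_x\min\{q,1-q\}\ge\mathbb E_xq-\Pr\{q>1/2\}\ge(1-o(1))p.$$

**Part (b).** With high probability $|u|=1+O(d^{-1/4})$. Errors of this order change the precisions below by factors $1+o(1)$, so we treat $u$ as a fixed unit vector.

Let $U_k$ be the sum of the $\xi$-parts of the first $k$ positives found, and put $w_k=(\rho,\sigma zU_k/d)$. The learner queries $x$ when $X=w_k\cdot x/|w_k|$ is at least $S$, using $X=s$ when $k=0$. It continues until $k=k_1=\lfloor dt^{-7/2}\rfloor$.

*Step 1: alignment.* We claim that with high probability, for all $k\le k_1$,

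$$|u\cdot U_k-kz|\le t^{-1/2}kz,\qquad\big||U_k|^2-kd\big|\le t^{-1/2}kd.\tag{8}$$

Stop at the first failure. While (8) holds, both $w_k\cdot w$ and $|w_k|^2$ equal $\rho^2+(1+o(1))\sigma^2z^2k/d$. The alignment $r_k$ of the query direction therefore satisfies

$$r_k^2=\rho^2+(1+o(1))\,\sigma^2z^2k/d.\tag{9}$$

The next positive is a standard Gaussian conditioned on the convex set $\{X\ge S,\ w\cdot x\ge t\}$, which has probability $e^{-O(t^2)}$. By (F2), its mean has norm $O(t)$ and its covariance is at most the identity. Only a plane is affected by the conditioning, so $|\xi|^2$ has mean $d+O(t^2)$ and variance $O(d)$.

The conditional densities of $X$ and $w\cdot x$ are Gaussian densities times log-concave factors. Their logarithmic slopes at $S$ and $t$ are $-(1-\beta)S+o(t)$ and $-z/\sigma+o(t)$, respectively. Both slopes are negative, so the means lie in $[S,S+1]$ and $[t,t+1]$. Now

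$$\sigma\,u\cdot\xi=w\cdot x-|w_k|X+\sigma z\,U_k\cdot\xi/d,$$

and $z|U_k|/d=O(t^{-3/4})$. So $u\cdot\xi$ has mean $z(1+O(t^{-3/4}))$ and variance at most $1$. Similarly, the increment $|\xi|^2+2U_k\cdot\xi$ of $|U_k|^2$ has mean $d(1+O(t^{-3/4}))$ and variance $O((k+1)d)$.

Apply (F3) to the two stopped martingales, with $b=t^{1/4}$ and $b=dt^{-3/4}$. The failure probabilities are $O(t^{-1/2})$ and $O(t^{3/2}d^{-1}\log d)$. This proves (8).

*Step 2: cost.* The number of queries until the next positive is geometric with mean $1/P(r_k)$. By (6) and (9), these means sum to at most

$$\frac{1+o(1)}{P(\rho)}\cdot\frac{2d}{\sigma^2z^2}\int_\rho^\infty re^{-B(r-\rho)}\,dr=(1+o(1))\,n^*.$$

The conditional variances sum to $O(n^*/P(\rho))=o((n^*)^2)$. Each stream point is queried with probability exactly $\alpha$. With high probability, this phase therefore uses at most $(1+o(1))n^*$ labels and $(1+o(1))n^*/\alpha$ points.

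*Step 3: finishing.* By (6) and (9), the final rule has precision at least $P(\rho)e^{\sqrt t/C}$. Run one probe with this rule. Apply Lemma 1 with $\Delta=t^{-2}$ to a $1/2$-net of the sphere, which has at most $5^{d+1}$ points.

With high probability, $V/|V|$ is within angle $O(t^{-2})$ of $w$ once

$$m\alpha=d\,t^Ce^{-\sqrt t/C}/P(\rho)=o(n^*).$$

Its error is then $O(p/t)$. ∎
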